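# The value of rescheduling in multi-component maintenance: a tight long-run factor of two for periodic schedules under increasing failure rates

Claude

*Autonomous unpublished manuscript*

**Keywords:** Maintenance scheduling; Interval costs; Opportunistic replacement; Indirect grouping; Submodular set-up costs; Worst-case analysis

## Abstract

A maintenance schedule computed from interval costs is fixed in advance, whereas an optimal policy may use every failure as an opportunity to replace other components. We determine how much this difference can be worth. The system operates in continuous time, and its components are initially new, with independent lives and nondecreasing failure rates. The cost of a maintenance occasion is any time-independent, nondecreasing, submodular function of the set replaced, and each failure incurs an additional nonnegative penalty. This covers a common set-up cost as well as any number of tiers of set-up costs.

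We prove that some periodic schedule, whose periods are power-of-two multiples of a base period, has an expected cost of at most twice that of an optimal dynamic policy, plus twice the cost of replacing the whole system once. The additive term does not grow with the horizon. Up to a factor $1+\varepsilon$, the same bound is achieved by an algorithm based on submodular function minimization.

The factor two cannot be improved, even for identical components with a single set-up cost. This remains true if arbitrary fixed schedules are allowed, and if an optimal fixed schedule is re-optimized at each failure. In the long-run worst case, periodicity thus adds nothing to the loss caused by planning in advance.

## 1. Introduction

When the components of a system share set-up costs, their preventive maintenance (PM) should be coordinated. When they also fail at random, each corrective maintenance (CM) action becomes an opportunity for PM, and the best decision depends on the ages of all the components. The resulting dynamic program is very large, and its solutions have a complicated form (Özekici, 1988). Much of the literature therefore works with restricted classes of plans; see the surveys by Dekker, Wildeman, and van der Duyn Schouten (1997) and Nicolai and Dekker (2008).

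Three such classes are of interest here.

- (i) A *fixed schedule* prescribes all PM in advance and, at a failure, replaces only the failed component. Optimizing it is an instance of the *preventive maintenance scheduling problem with interval costs* (PMSPIC) of Gustavsson, Patriksson, Strömberg, Wojciechowski, and Önnheim (2014).
- (ii) A *periodic schedule* is a fixed schedule in which each component has its own period, a multiple of a common base period. This is *standard indirect grouping* (Goyal & Kusy, 1985; Dekker et al., 1997).
- (iii) A *rescheduling policy* follows a fixed schedule and re-optimizes it at each failure.

Gustavsson et al. (2014) compare these classes on an aircraft engine module, where periodic schedules cost 6–13% more than rescheduling. They point out that their decisions are not provably optimal once rescheduling is allowed. They also expect separate interval costs to be accurate only when failures have little influence on the plan. This leaves a basic question: how far from the optimal dynamic policy can planning with interval costs be?

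We answer it for independent components with nondecreasing failure rates, time-independent submodular costs, and failures that are no cheaper than planned replacements. For each of the three classes, the worst-case ratio over long horizons is exactly two. The upper bound is achieved within class (ii), for any number of components and tiers and for any frequency of failures.

For a single component, age and block replacement were compared by Barlow and Proschan (1964) and Savits (1988). For groups of components, block replacement has been compared with dynamic rules by Dekker and Roelvink (1995) and studied through Markov decision models by Ganesaraman and Kulkarni (2026). Stochastic programming gives instance-specific bounds and heuristics (Laksman, Strömberg, & Patriksson, 2020; Zhu, Xiang, & Zeng, 2019), and Yu, Patriksson, and Sagitov (2020) develop the interval-cost approach to rescheduling further. We know of no published constant-factor comparison between periodic schedules and the optimal dynamic policy for general systems of the kind considered here.

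The closest guarantees are deterministic. Power-of-two policies are near-optimal in inventory models (Roundy, 1985), also under submodular set-up costs (Federgruen & Zheng, 1992). Levi, Magnanti, Muckstadt, Segev, and Zarybnisky (2014) obtain the factor $1/\ln2$ for maintenance with submodular costs and deterministic cycle limits. From this line of work we take the greedy allocation of set-up costs and the rounding with a random base period (see also Teo & Bertsimas, 2001).

A factor two for unrestricted fixed schedules follows from a short sampling argument, which gives neither periodicity nor an algorithm. Combining it with the usual rounding gives $1+1/\ln 2\approx2.44$. Our main contribution is to show that the rounding loss can be absorbed completely. The reason is that failures can supply regularly spaced opportunities only if the failure rates rise steeply, in which case shorter periods prevent many of those failures. We make this precise through *price functions*, which reduce the whole system to a one-dimensional inequality.

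Section 2 defines the problem and states the main theorem. Section 3 proves the upper bound, using price functions constructed in Section 4. Section 5 treats computation, rescheduling, and tightness, and Section 6 concludes.

## 2. The problem definition and the main result

### 2.1. The stochastic replacement problem

**Definition 1.** A set $\mathcal N=\{1,\dots,n\}$ of components, all new at time 0, operates during $[0,T]$. All component lives are independent. Component $i$ has a nondecreasing failure rate $h_i:(0,\infty)\to[0,\infty)$, a technical life $L_i\in(0,\infty]$ which its age may not exceed, and a failure penalty $p_i\ge0$.

At a *maintenance occasion*, a nonempty set $S\subseteq\mathcal N$ is replaced instantaneously at the cost $K(S)$. The function $K$ is nondecreasing and submodular, with $K(\emptyset)=0$ and $K(\{i\})>0$. A failure of component $i$ incurs the penalty $p_i$ and forces an immediate occasion with $i\in S$.

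A *policy* $\pi$ chooses the occasions in $(0,T)$ and their sets, possibly at random, from the history of failures and replacements. Let $C(\pi)$ be the expected sum of the costs $K(S)$, and let $\varphi_i(\pi)$ be the expected number of failures of component $i$. The cost of $\pi$ is
$$J(\pi):=C(\pi)+\sum_{i\in\mathcal N}p_i\varphi_i(\pi),$$
and $J^*$ is its infimum over all policies. □

The classical model has $K(S)=d+\sum_{i\in S}c_i$ for $S\neq\emptyset$, with $p_i$ the excess of the CM cost over the PM cost. In a wind farm one also adds a set-up cost for each turbine that $S$ meets. Both functions are submodular. Weibull lives with shape parameter at least one satisfy the assumption on $h_i$.

Let $a_i(\tau)$ be the age of component $i$ just before time $\tau$, and let $H_i(a):=\int_0^ah_i$. Almost surely no two components fail simultaneously. We use the standard intensity formula (Brémaud, 1981): for every nonnegative predictable process $Y$,
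$$\mathbb E\sum_{\tau:\ j\text{ fails}}Y(\tau)=\mathbb E\int_0^TY(\tau)\,h_j(a_j(\tau))\,d\tau. \tag{1}$$

### 2.2. Fixed and periodic schedules

Under a fixed schedule, a failure of component $i$ costs $f_i:=K(\{i\})+p_i$. An interval of length $u$ between its scheduled replacements therefore has the interval cost $f_im_i(u)$, where $m_i$ is the renewal function. The age never exceeds the time since the last scheduled replacement, so (1) gives $m_i(u)\le H_i(u)$.

We first record the sampling argument. Drawing a non-adaptive solution from a run of an adaptive one is a familiar device in stochastic optimization (e.g., Gupta, Nagarajan, & Singla, 2017).

**Proposition 1.** *For every policy $\pi$, some fixed schedule costs at most $2J(\pi)$.*

**Proof.** Record the occasions and sets of one run of $\pi$, and use them as a fixed schedule for an independent copy of the system. The expected scheduled cost is $C(\pi)$. Given the record, the expected number of failures of $i$ is at most the sum of $H_i(u)$ over its recorded intervals. By (1), this sum has mean $\varphi_i(\pi)$.

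Each failure of $i$ under $\pi$ has its own occasion, which costs at least $K(\{i\})$. Hence $\sum_iK(\{i\})\varphi_i(\pi)\le C(\pi)$. The mean cost of the sampled schedule is thus at most $2C(\pi)+\sum_ip_i\varphi_i(\pi)$, and some record does at least as well. □

A *power-of-two vector* $t=(t_1,\dots,t_n)$ has $0<t_i\le L_i$, and all its ratios $t_i/t_j$ are integer powers of two. Its schedule replaces component $i$ at the multiples of $t_i$. This is a standard indirect grouping schedule.

Number the components so that $t_1\le\dots\le t_n$, write $[i]:=\{1,\dots,i\}$, and define
$$k_i:=K([i])-K([i-1]),\qquad \gamma(t):=\sum_{i\in\mathcal N}\frac{k_i+f_iH_i(t_i)}{t_i}. \tag{2}$$
The value $\gamma(t)$ does not depend on how ties are ordered.

Each scheduled occasion replaces a set $[j]$, at the cost $\sum_{i\le j}k_i$. Since $H_i(u)/u$ is nondecreasing, component $i$ has at most $TH_i(t_i)/t_i$ expected failures. The cost $J(t)$ of the schedule therefore satisfies
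$$J(t)\le T\gamma(t). \tag{3}$$

Moreover, $\gamma(t)\ge K(\{i\})/t_i$ for all $i$, so the sublevel sets of $\gamma$ are bounded away from zero. By compactness, $\gamma$ has a minimizer $t^*$ among the power-of-two vectors with all $t_i\le T$.

### 2.3. The main theorem

**Theorem 1.** *Consider any instance of Definition 1.*

*(a) For every policy $\pi$ of finite cost there is a random power-of-two vector $t$, with all $t_i\le T$, such that*
$$T\,\mathbb E\frac{H_i(t_i)}{t_i}\le\varphi_i(\pi)\quad(i\in\mathcal N),\qquad T\,\mathbb E\gamma(t)\le2C(\pi)+\sum_{i\in\mathcal N}p_i\varphi_i(\pi)+2K(\mathcal N).$$

*(b) Consequently,*
$$J^*\le J(t^*)\le T\gamma(t^*)\le2J^*+2K(\mathcal N). \tag{4}$$

By (a), no component has more expected failures than under $\pi$, so the penalties are not doubled. By (3) and (4), the infimum of $\gamma$ over all power-of-two vectors is at most twice $\liminf_{T\to\infty}J^*/T$. Proposition 4 shows that the factor two is best possible.

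## 3. Proof of the upper bound

We write $x_+:=\max\{x,0\}$. Submodularity enters through the following fact of Edmonds (1970). If $F$ is submodular and $F(\emptyset)=0$, then
$$\sum_{i\in S}\big(F([i])-F([i-1])\big)\le F(S)\qquad\text{for all }S\subseteq\mathcal N. \tag{5}$$

### 3.1. Price functions

The effect of rounding on failures will be described by the nonincreasing function
$$q(x):=\int_0^1(1-2^ux\ln2)_+\,du=\begin{cases}1-x,&0\le x\le x_0,\\ x-\dfrac{1+\ln(x\ln2)}{\ln2},&x_0\le x\le2x_0,\\ 0,&x\ge2x_0,\end{cases} \tag{6}$$
where $x_0:=1/(2\ln2)$.

Let $\Lambda:=\{\tfrac78,1,\tfrac65,\tfrac53\}$, and put $B_{7/8}:=\tfrac7{144}$, $B_1:=\tfrac1{36}$, $B_{6/5}:=\tfrac7{540}$, and $B_{5/3}:=0$. Define
$$R(s):=\begin{cases}1-s-\tfrac32(s-\tfrac12)_+^3,&0\le s\le\tfrac23,\\[2pt] \max_{\lambda\in\Lambda}\{(2-\lambda)(1-s)-B_\lambda\},&\tfrac23\le s\le1.\end{cases} \tag{7}$$
Then $R(0)=1$, $R(1)=0$, and $0\le R(s)\le1-s$.

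**Lemma 1.** *For each $z\in(0,1]$ there is a nondecreasing, Lipschitz, piecewise smooth function $M_z:[0,1]\to[0,2]$, with $M_z(0)=0$, such that*
$$\int_s^1(2-M_z)\ge R(s)\qquad\text{for all }s\in[0,1], \tag{8}$$
$$q(P(z))\le R(z),\qquad\text{where }P(z):=\Big(\int_0^z\sqrt{M_z'}\Big)^2. \tag{9}$$

The lemma is proved in Section 4. The Cauchy–Schwarz inequality gives $P(z)\le2z$, and (9) gives $P(1)\ge1/\ln2$.

### 3.2. Age distributions

Fix a policy $\pi$ of finite cost. Add a closing occasion at time $T$ with $S=\mathcal N$, so that the expected cost of all occasions becomes $C(\pi)+K(\mathcal N)$. For each component, the occasions divide $[0,T]$ into replacement intervals. Their expected number is finite, because the occasion costs are bounded away from zero.

Let $\bar{\mathbb P}$ and $\bar{\mathbb E}$ refer to a run of $\pi$ observed at an independent time that is uniform on $[0,T]$. Define $G_i(b):=\bar{\mathbb P}(a_i\le b)$. An interval of length $u$ contains the time $\min\{u,b\}$ at ages up to $b$. Hence
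$$G_i(b)=\int_0^bg_i(a)\,da,\qquad g_i(a):=\frac1T\,\mathbb E\,\#\{\text{intervals of }i\text{ longer than }a\}.$$
In particular, $G_i$ is Lipschitz, and $G_i(a_i)$ is uniform on $[0,1]$ under $\bar{\mathbb P}$.

We may take $h_i$ left-continuous and write $h_i(a)=\mu_i([0,a))$ for a measure $\mu_i$ on $[0,\infty)$. Define
$$\nu_i:=\sup_{b>0}\frac{P(G_i(b))}{b},\qquad r_i:=\int R(G_i(b))\,\mu_i(db).$$
These will be the replacement rate and a bound on the failure rate of our schedule. We have $\nu_i\le2g_i(0)<\infty$. By (1) and $R(s)\le1-s$,
$$r_i\le\int(1-G_i(b))\,\mu_i(db)=\bar{\mathbb E}\,h_i(a_i)=\frac{\varphi_i(\pi)}T. \tag{10}$$

**Lemma 2.** *Let $b_i>0$, $z:=G_i(b_i)$, and $V_i(a):=M_z(G_i(a))$. Then, for every $j\in\mathcal N$,*
$$\frac1T\,\mathbb E\sum_{\tau:\ i\text{ is replaced}}V_i(a_i(\tau))\ge\frac{P(G_i(b_i))}{b_i},\qquad \frac1T\,\mathbb E\sum_{\tau:\ j\text{ fails}}\big(2-V_i(a_i(\tau))\big)\ge r_j.$$

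**Proof.** Since $V_i(0)=0$, the first expression equals $\int_0^\infty V_i'g_i\,da=\int_0^\infty M_z'(G_i)\,g_i^2\,da$. By the Cauchy–Schwarz inequality, this is at least
$$\frac1{b_i}\Big(\int_0^{b_i}\sqrt{M_z'(G_i)}\;g_i\,da\Big)^2=\frac{P(z)}{b_i}.$$

By (1), the second expression equals
$$\int\bar{\mathbb E}\Big[\mathbb 1_{\{a_j>b\}}\big(2-M_z(G_i(a_i))\big)\Big]\,\mu_j(db).$$
The event $\{a_j>b\}$ has probability $1-G_j(b)$. The variable $G_i(a_i)$ is uniform, and $2-M_z$ is nonincreasing. Whatever the dependence between $a_i$ and $a_j$, the integrand is therefore at least $\int_{G_j(b)}^1(2-M_z)$. By (8), this is at least $R(G_j(b))$. □

### 3.3. Sharing the cost of an occasion

Number the components so that $\nu_1\ge\dots\ge\nu_n$, and define $k_i$ as in (2).

**Lemma 3.** *It holds that*
$$\sum_{i\in\mathcal N}k_i\nu_i+\sum_{j\in\mathcal N}K(\{j\})\,r_j\le\frac2T\big(C(\pi)+K(\mathcal N)\big). \tag{11}$$

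**Proof.** For $i,j\in\mathcal N$, let
$$\kappa_{ji}:=k_i-\Big(K([i]\cup\{j\})-K([i-1]\cup\{j\})\Big).$$
Submodularity and monotonicity give $0\le\kappa_{ji}\le k_i$. Telescoping gives $\sum_i\kappa_{ji}=K(\{j\})$. Applying (5) to $F(S)=K(S\cup\{j\})-K(\{j\})$ yields
$$\sum_{i\in S}(k_i-\kappa_{ji})\le K(S)-K(\{j\})\qquad\text{whenever }j\in S.$$

Choose any $b_1,\dots,b_n>0$, and let $V_i$ be as in Lemma 2. Consider an occasion at time $\tau$ with the set $S$, and abbreviate $V_i=V_i(a_i(\tau))\in[0,2]$. If no component has failed, then (5) gives
$$\sum_{i\in S}k_iV_i\le2K(S).$$
If component $j$ has failed, then $j\in S$, and
$$\sum_{i\in S}k_iV_i\le2\big(K(S)-K(\{j\})\big)+\sum_{i\in\mathcal N}\kappa_{ji}V_i=2K(S)-\sum_{i\in\mathcal N}\kappa_{ji}(2-V_i).$$

Sum over all occasions, take expectations, and apply Lemma 2. This gives
$$\sum_ik_i\frac{P(G_i(b_i))}{b_i}+\sum_j\sum_i\kappa_{ji}r_j\le\frac2T\big(C(\pi)+K(\mathcal N)\big).$$
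Taking the supremum over each $b_i$ proves (11). □

### 3.4. Rounding

**Proof of Theorem 1.** Put $b:=\min\{T,L_i\}$. Then $G_i(b)=1$, so $\nu_i\ge P(1)/b\ge1/(b\ln2)$.

Draw $\xi$ uniformly from $[0,1)$. Let $t_i$ be the largest number of the form $2^{l+\xi}$, $l\in\mathbb Z$, that does not exceed $1/(\nu_i\ln2)$. Then $t$ is a power-of-two vector, $t_i\le\min\{T,L_i\}$, and $t_1\le\dots\le t_n$. Thus the numbers $k_i$ in (2) are those of Lemma 3.

We can write $1/t_i=2^{U_i}\nu_i\ln2$, with $U_i$ uniform on $[0,1)$. Therefore $\mathbb E[1/t_i]=\nu_i$. For $b>0$, the definition of $\nu_i$ and (9) give
$$\mathbb E\Big(1-\frac b{t_i}\Big)_+=q(b\nu_i)\le q\big(P(G_i(b))\big)\le R(G_i(b)).$$
For $b=0$, both ends equal 1. Since $H_i(t_i)/t_i=\int(1-b/t_i)_+\,\mu_i(db)$, it follows that $\mathbb E[H_i(t_i)/t_i]\le r_i$.

Together with (10), this proves the first inequality in (a). Furthermore,
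$$\mathbb E\gamma(t)\le\sum_ik_i\nu_i+\sum_iK(\{i\})r_i+\sum_ip_ir_i,$$
and the second inequality follows from (10) and (11). Finally, $\gamma(t^*)\le\mathbb E\gamma(t)$. Taking the infimum over $\pi$ and using (3) proves (b). □

## 4. Construction of the price functions

This section proves Lemma 1. Write $M=M_z$, $w:=1-z$, and $v:=\sqrt{P(z)}$. Each function $M$ below is constant on $[z,1]$.

We use two features of (7). The line with $\lambda=\frac78$ is tangent at $s=\frac23$ to the concave function that defines $R$ on $[0,\frac23]$. On $[\frac23,1]$, the four lines are active in order of increasing $\lambda$, with breakpoints at $1-s=\frac16,\frac2{27},\frac1{36}$.

### 4.1. The range $z\le0.76$

Let $u:=(z-\frac12)_+\le0.26$ and $\beta:=3u^3/(2z)<\frac1{18}$. Define
$$M(s):=(1+\beta)\min\{s/z,1\},\qquad\text{so that}\quad P(z)=z+\tfrac32u^3.$$

*Condition (8).* With $D(s):=\int_s^1(M-1)$, the condition reads $D(s)\le1-s-R(s)$. It is immediate if $u=0$, so suppose that $u>0$. We first show that
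$$D(s)\le\tfrac32(s-\tfrac12)_+^3\qquad\text{for all }s\in[0,1]. \tag{12}$$

For $s\ge z$ we have $D(s)=\beta(1-s)\le\beta z=\frac32u^3$, as required. For $s\le z$, write $s=\frac12+ru$ with $r\le1$. Then
$$D(s)=\beta(1-s)-(1+\beta)\frac{(z-s)^2}{2z}\le\frac{u^2}{2z}\Big(\tfrac32u-3ru^2-(1-r)^2\Big).$$
Since $z=\frac12+u$, it suffices to prove
$$\tfrac32u\,(1-r_+^3)\le(1-r)^2+3u^2(r+r_+^3). \tag{13}$$

For $r\le0.4$, the function $(1-r)^2+3u^2r$ decreases in $r$. It is therefore at least $0.36+1.2u^2$, which exceeds $\frac32u$ for $u\le0.26$.

For $0.4\le r\le1$, the right-hand side of (13) is at least $2u(1-r)\sqrt{3r(1+r^2)}$. It remains to check that $\frac32(1+r+r^2)\le2\sqrt{3r(1+r^2)}$. With $\sigma=r+1/r\in[2,2.9]$, this is equivalent to $(3\sigma-1)(\sigma-3)\le0$, which holds. This proves (12), and hence (8) for $s\le\frac23$.

For $s\ge\frac23$ we need $D(s)\le B_\lambda+(\lambda-1)(1-s)$ for each $\lambda\in\Lambda$. For $\lambda\ge1$ this follows from $D(s)\le(1-s)/18$. For $\lambda=\frac78$ it holds at $s=\frac23$ by (12). It persists for larger $s$, because $M(\frac23)\ge2/(3\cdot0.76)>\frac78$ implies $D'\le\frac18$ there.

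*Condition (9).* If $z\le\frac23$, then $P(z)<x_0$, and $q(P(z))=1-P(z)=R(z)$. Otherwise, write $z=\frac23+y$ with $y\le\frac7{75}$. Expanding the cube gives
$$P(z)=1-R(z)+\tfrac34y^2+\tfrac32y^3.$$
The function $P(z)-x_0$ is convex in $y$, negative at $y=0$, and less than $0.0651$ at $y=\frac7{75}$. It is therefore at most $0.7y$. Since $q''\le4\ln2$, we have $q(x)\le1-x+2\ln2\,(x-x_0)_+^2$. Thus
$$q(P(z))\le R(z)-\tfrac34y^2+0.98\ln2\cdot y^2\le R(z).$$

### 4.2. The range $0.022\le w\le0.24$

Let $I_\lambda:=\int_0^1(M-\lambda)_+$. For every $s$ we have $\int_s^1(2-M)\ge(2-\lambda)(1-s)-I_\lambda$. In view of the tangency noted above, both (8) and $M\le2$ follow from
$$I_\lambda\le B_\lambda\qquad\text{for all }\lambda\in\Lambda. \tag{14}$$

Take the parameters $(W,\omega,\alpha)$ from Table 1, and put $\theta:=\alpha/\ln(W/w)$. Let $M$ increase linearly from 0 to $\omega$ on $[0,1-W]$, and let
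$$M(s):=\omega+\theta\Big(\frac1{1-s}-\frac1W\Big),\qquad1-W\le s\le z.$$
Integration gives
$$v=v_0+\sqrt{\alpha\ln(W/w)},\qquad v_0:=\sqrt{\omega(1-W)}, \tag{15}$$
and
$$I_\lambda=\begin{cases}\alpha+(\omega-\lambda)W+\dfrac{(1-W)(\omega-\lambda)^2}{2\omega},&\lambda\le\omega,\\[6pt] \Big(\alpha-\theta\ln\big(1+W(\lambda-\omega)/\theta\big)\Big)_+,&\lambda\ge\omega.\end{cases}$$

For $c>0$, the function $\theta\ln(1+c/\theta)$ increases in $\theta$, and $\theta$ increases in $w$. Each $I_\lambda$ is therefore largest at the smallest $w$ of the row. These values are listed in Table 1, and they establish (14).

**Table 1.** Parameters and largest values of $I_\lambda$. The decimals for $I_\lambda$ are rounded up.

| Row | Range of $w$ | $W$ | $\omega$ | $\alpha$ | $I_{7/8}$ | $I_1$ | $I_{6/5}$ | $I_{5/3}$ |
|---|---|---|---|---|---|---|---|---|
| 1 | $[1/6,\ 0.24]$ | 0.30 | 7/8 | 7/144 | 7/144 | 0.0177 | 0 | 0 |
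| 2 | $[2/27,\ 1/6]$ | 0.25 | 7/8 | 7/144 | 7/144 | 0.0256 | 0.0043 | 0 |
| 3 | $[0.022,\ 2/27]$ | 0.15 | 0.96 | 0.032 | 0.0480 | 0.0269 | 0.0129 | 0 |
| $B_\lambda$ | | | | | 7/144 | 0.02777… | 0.01296… | 0 |

We reduce (9) to finitely many points by convexity. Let $\psi(v):=q(v^2)$ and $v_*:=1/\sqrt{\ln2}=1.2011\ldots$. All values of (15) lie in $(\sqrt{x_0},v_*)$. On this interval, $\psi''=2+2/(v^2\ln2)$ is positive and decreasing, and $\psi'(v_*)=0$. With $y:=v-v_0$ and $Y:=v_*-v_0$, it follows that
$$0\le-\psi'(v)\le(Y-y)\,\psi''(v).$$

Differentiating (15) gives
$$\frac{d^2}{dw^2}\psi(v)=\frac{\alpha}{4y^3w^2}\Big(\alpha y\,\psi''(v)+(2y^2-\alpha)\,\psi'(v)\Big).$$
This is nonnegative whenever $2y^2(1-y/Y)\le\alpha$.

In row 1 we have $y<0.17$ and $Y<0.42$, so $2y^2(1-y/Y)<0.035<\alpha$. In rows 2 and 3 we use $2y^2(1-y/Y)\le8Y^2/27$. There $Y<0.392$ and $Y<0.298$, respectively, and in both cases $8Y^2/27<\alpha$.

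Hence $\psi(v)$ is convex in $w$ within each row. It suffices to check (9) at the ends of the rows and at the breakpoints of $R$, which is done in Table 2.

**Table 2.** Verification of (9). The values of $v$ and $R$ are rounded down. The function $\psi$ is evaluated at the listed $v$ and rounded up.

| Family | $w$ | $v$ | $\psi(v)$ | $R(1-w)$ |
|---|---|---|---|---|
| Row 1 | 0.24 | 0.8867 | 0.2193 | 0.2213 |
| Row 1 | 1/6 | 0.9516 | 0.1348 | 0.1388 |
| Row 2 | 1/6 | 0.9504 | 0.1362 | 0.1388 |
| Row 2 | 2/27 | 1.0532 | 0.0458 | 0.0462 |
| Row 3 | 2/27 | 1.0535 | 0.0456 | 0.0462 |
| Row 3 | 1/36 | 1.1356 | 0.0088 | 0.0092 |
| Row 3 | 0.022 | 1.1511 | 0.0051 | 0.0073 |
| Section 4.3 | 0.022 | 1.1430 | 0.0069 | 0.0073 |
| Section 4.3 | 0 | 1.2029 | 0 | 0 |

### 4.3. The range $0\le w\le0.022$

Let $M$ interpolate linearly between the points
$$(0,0),\qquad(0.89,\ 1),\qquad(0.95+\tfrac23w,\ 1.2),\qquad(1-w,\ 1.65).$$
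Then $I_{5/3}=0$, and summing trapezoids gives
$$I_{6/5}=0.01125+0.075w\le0.0129,$$
$$I_1=0.02725+\frac w{120}<0.0275,$$
$$I_{7/8}=I_1+\frac{0.11}8+\frac{0.89}{128}<0.0483.$$
Thus (14) holds. Moreover,
$$v=\sqrt{0.89}+\sqrt{0.2\,(0.06+\tfrac23w)}+\sqrt{0.45\,(0.05-\tfrac53w)}$$
is concave in $w$. Since $\psi$ is convex and nonincreasing on $[\sqrt{x_0},\infty)$, the function $\psi(v)$ is convex in $w$. On this range $R(1-w)=w/3$ is linear, so the last two lines of Table 2 prove (9). This completes the proof of Lemma 1. □

## 5. Computation, rescheduling, and tightness

### 5.1. Computing the schedule

The policy $\pi$ is needed only in the analysis. The schedule is found by minimizing (2), for which we assume that $K$ and $H_i$ can be evaluated. Put
$$t_0:=\min\{T,L_1,\dots,L_n\},\qquad\delta:=\frac{\min_iK(\{i\})}{\gamma(t_0,\dots,t_0)}\le t_0.$$

**Proposition 2.** *For $\varepsilon\in(0,1]$, a power-of-two vector $t$ with*
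$$J(t)\le(1+\varepsilon)\big(2J^*+2K(\mathcal N)\big)$$
*can be computed by $O(\varepsilon^{-1}\log(2T/\delta))$ minimizations of submodular functions on at most $n$ elements.*

Each minimization takes strongly polynomial time (Iwata, Fleischer, & Fujishige, 2001). The proof uses a standard monotonicity argument for submodular problems (cf. Topkis, 1978).

**Proof.** Since $\gamma(t^*)\ge K(\{i\})/t_i^*$, we have $\delta\le t^*_i\le T$. Let $\ell:=\lceil1/\varepsilon\rceil$. For each $r\in\{0,\dots,\ell-1\}$, consider the grid $\tau_j:=2^{j-r/\ell}\delta$, $j=0,\dots,m$, where $\tau_m$ is the largest such point not exceeding $T$.

Multiplying $t^*$ by a factor in $(2^{-1/\ell},1]$ places it on one of these grids. This does not increase any $H_i(t_i)/t_i$, so $\gamma$ grows by at most the factor $2^{1/\ell}\le1+\varepsilon$. By (3) and (4), it suffices to minimize $\gamma$ on each grid.

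For a vector $t$ on the grid, let $S_j:=\{i:t_i\le\tau_j\}$. Telescoping in (2) gives
$$\gamma(t)=\frac{K(\mathcal N)}{\tau_m}+\sum_i\frac{f_iH_i(\tau_0)}{\tau_0}+\sum_{j=0}^{m-1}\frac{F_j(S_j)}{2\tau_j},$$
where
$$F_j(S):=K(S)+\sum_{i\notin S}f_i\big(H_i(2\tau_j)-2H_i(\tau_j)\big).$$
The constraints are that the sets $S_j$ increase with $j$ and that $S_j\supseteq\{i:L_i<2\tau_j\}$.

Minimize each submodular function $F_j$ under the latter constraint alone. Let $S$ and $S'$ be minimizers for $j$ and $j+1$. The function $H_i(2\tau)-2H_i(\tau)$ is nondecreasing, because $h_i$ is. Together with submodularity, this gives
$$F_{j+1}(S\cup S')-F_{j+1}(S')\le F_j(S)-F_j(S\cap S')\le0,$$
where we used that $S\cap S'$ is feasible for $j$. Successive unions of the minimizers thus form an increasing sequence of minimizers, which defines an optimal vector on the grid. □

### 5.2. Rescheduling

A *rescheduling policy* starts with a fixed schedule. At each failure it may adopt a new plan, consisting of a set to replace immediately and a fixed schedule for the remaining time. Given the current ages, the expected remaining cost of the new plan must not exceed that of keeping the old one. Re-optimizing the PMSPIC with renewal interval costs, conditioned on the current ages, is such a policy.

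**Proposition 3.** *A rescheduling policy costs no more than its initial schedule. In particular, it satisfies the upper bound in (4) if it starts from the schedule of $t^*$ or from a cheaper one.*

**Proof.** We use the usual policy improvement argument. Let $\pi_k$ follow the policy but revise the plan only at the first $k$ failures. The policies $\pi_k$ and $\pi_{k+1}$ agree until failure $k+1$. From then on each follows a fixed plan, and that of $\pi_{k+1}$ has no larger conditional expected cost. Hence $J(\pi_{k+1})\le J(\pi_k)$.

The failure rates are bounded at ages up to $T$, so almost surely there are finitely many failures. The realized cost of $\pi_k$ therefore converges to that of the rescheduling policy, and Fatou's lemma completes the proof. □

### 5.3. The factor two is best possible

**Proposition 4.** *For every $\varepsilon>0$ there is a system of identical components, with a single set-up cost, for which the following holds for all sufficiently large integers $T$. Every fixed schedule costs at least $(2-\varepsilon)J^*$, and so does every rescheduling policy that starts from an optimal fixed schedule. Moreover, $J^*$ grows linearly in $T$.*

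**Proof.** Let $K(S)=1$ for all $S\ne\emptyset$, and let $p_i=0$ and $L_i=\infty$. Choose $\rho\in(1,n)$, and put $\eta:=\rho/(n-\rho)$. Let $h_i(a)=0$ for $a\le1$ and $h_i(a)=\eta$ for $a>1$.

Consider a fixed schedule with $Z$ scheduled occasions. The expected time that component $i$ spends at ages up to 1 is at most $1+Z+\varphi_i$. By (1), $\varphi_i\ge\eta(T-1-Z-\varphi_i)$. Since $n\eta/(1+\eta)=\rho$, the cost is
$$Z+\sum_i\varphi_i\ \ge\ Z+\rho\,(T-1-Z)_+\ \ge\ T-1. \tag{16}$$

Replacing all components at the times $1,\dots,T-1$ attains this bound. As $\rho>1$, equality in (16) forces $Z=T-1$ and $\sum_i\varphi_i=0$. Thus an optimal fixed schedule almost surely has no failures. A rescheduling policy that starts from one never revises it, and also costs $T-1$.

Now consider the policy that waits for a failure and then replaces all components. Its cycles are independent, each costs 1, and their mean length is
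$$1+\frac1{n\eta}=1+\frac1\rho-\frac1n.$$
By the elementary renewal theorem, $\liminf_{T\to\infty}(T-1)/J^*\ge1+1/\rho-1/n$. This exceeds $2-\varepsilon$ when $\rho$ is close to 1 and $n$ is large. Finally, Proposition 1 and (16) give $J^*\ge(T-1)/2$. □

Since $J^*$ grows linearly, no additive term independent of $T$ permits a factor below two in (4).

## 6. Conclusions and future research

For independent components with nondecreasing failure rates, under time-independent submodular costs and nonnegative failure penalties, planning with interval costs loses at most a factor two in the long run. A periodic power-of-two schedule suffices, and one can be computed to within any prescribed accuracy. Neither a better fixed schedule nor its re-optimization at failures improves the worst case. Frequent failures therefore do not make the interval-cost approach arbitrarily inaccurate, whatever the size of the system.

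The tight example also shows what these plans miss. An optimal dynamic policy may deliberately wait for a failure, since the failure pays for a set-up that is needed anyway. A plan that avoids all failures never gets the chance to exploit this. Interval costs that discount the set-up part of a failure, as proposed by Gustavsson et al. (2014, Section 5.1), address this effect, and their worst-case performance is not determined by our results.

Our model is in continuous time, and its policies observe ages and failures but no condition measurements. The proof also relies on nondecreasing failure rates. It remains to find the exact ratio for general life distributions, and the smaller ratios that may hold for Weibull lives with a bounded shape parameter.
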